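# Sparse networks with given von Neumann entropy: A linear law and condensation on equal hubs

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many networks have a given von Neumann entropy, and what do they look like? We consider large simple networks with $N$ nodes, fixed average degree $c$ and von Neumann entropy $\log N-s$, where $s$ is fixed and exceeds a constant depending on $c$. We prove that the von Neumann entropy is then a linear function of the Gibbs entropy per node, with slope $1/c$, up to a correction of order exactly $1/\log N$. No ensemble with the same numbers of nodes and links lies below this line, and those with a limiting power-law degree distribution stay a positive distance above it. A typical network with the prescribed entropy has finitely many hubs, with asymptotically equal degrees of order $N/\log N$. Their number is of order $s$, and it asymptotically minimizes an explicit function involving three statistics of the rest of the network.

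---

The information in a network can be measured by counting or by spectral methods. The Gibbs entropy per node $\Sigma$ and the Shannon entropy $S$ count the typical members of an ensemble. The von Neumann entropy $S_{VN}$ treats the Laplacian of a single network as a density matrix [1]. Anand and Bianconi [2] compared these measures and found numerically that $S_{VN}$ is linear in $S/N$ along scale-free ensembles of constant average degree.

In Ref. [3] this correlation was traced, within an effective medium approximation, to the sum $\sum_i k_i\log k_i$ over the degrees. It is also known that $S_{VN}$ differs by a bounded amount from the entropy of the normalized degree sequence [4]. For sparse networks, however, a bounded error is as large as the effect to be explained. This suggests turning the question around, by imposing $S_{VN}$ as a constraint and calculating the Gibbs entropy of the resulting ensemble.

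Nonlinear constraints often cause condensation. A single condensate appears for constrained sums of random variables [5] and in sparse network ensembles [6], and a condensation transition has been reported for probability vectors of fixed entropy [7]. Several condensates appear when a cutoff prevents one from carrying the whole excess [8]. The closest model to ours has energy $-\sum_i k_i\log k_i$. There, simulations and free-energy estimates show a transition to a few large stars at unit temperature [9].

In this Letter we show, first, that a linear law holds exactly in the thermodynamic limit when $\log N-S_{VN}$ is a sufficiently large constant. Second, we show that the networks then condense on equal hubs, although the hub degrees are far below the cutoff $N$. The proofs use switchings [10] and ratios of partition functions, in the spirit of the cavity method.

***Microcanonical ensemble with given von Neumann entropy.*** Fix $c>0$. A network is a simple graph on $N$ labeled nodes with $L=\lfloor cN/2\rfloor$ links. If $\Lambda$ is its Laplacian and $\varphi(x)=x\log x$, then
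$$
S_{VN}=-\mathrm{Tr}\,\varphi\Big(\frac{\Lambda}{2L}\Big)=\log(2L)-\frac{E}{2L},\qquad E=\mathrm{Tr}\,\varphi(\Lambda).\tag{1}
$$
We call $E$ the energy and define
$$
Z=\sum_G e^{E(G)},\qquad Q(G)=\frac{e^{E(G)}}{Z},\qquad \beta_N=\log(2L)-\frac{\log Z}{2L}.\tag{2}
$$
The ensemble $\mathcal G_s$ consists of the networks with $|S_{VN}-\log N+s|\le N^{-1/2}$, that is,
$$
|E-E_s|\le 2LN^{-1/2},\qquad E_s=2L\,[s+\log(2L/N)].\tag{3}
$$
Its Gibbs entropy per node is $\Sigma(s)=N^{-1}\log|\mathcal G_s|$.

Throughout we write
$$
\ell=\log N,\qquad T=\lceil(\log\ell)^2\rceil,\qquad a=N/\ell^2 .
$$
The letter $C$ denotes positive constants depending only on $c$. The symbols $O$ and $o$ refer to $N\to\infty$. They may depend on $c$ and $s$, and are uniform in everything else.

Let $h_M$ be the total degree of the nodes of degree larger than $M$. The *bulk matrix* of a network is obtained from $\Lambda$ by setting to zero the rows and columns of the nodes of degree larger than $T$. For a positive semidefinite matrix $A$ and a vector $u$, put
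$$
w(u;A)=\exp\big[\mathrm{Tr}\,\varphi(A+uu^{\mathsf T})-\mathrm{Tr}\,\varphi(A)\big].\tag{4}
$$
With the averages $W_0,W_1,W_2$ of Table I, we associate with $A$ the numbers
$$
\mu=\log\frac{W_0}{e\,c\,W_1},\qquad B=\frac{W_2}{W_1^2},\qquad D=\frac{E_s-\mathrm{Tr}\,\varphi(A)}{N}.\tag{5}
$$
For the bulk matrix, $\mu$ will be the cost of giving a link to a hub. The number $B$ will measure the cost of avoiding double links, and $D$ is the energy per node that the hubs must supply.

| Uniform average of $w(u;A)$ | Family of vectors $u$ | Object added |
|---|---|---|
| $W_0$ | $\lvert i\rangle-\lvert i'\rangle,\ i\ne i'$ | a link |
| $W_1$ | $\lvert i\rangle$ | a stub |
| $W_2$ | $\sqrt2\,\lvert i\rangle$ | two stubs at one node |

TABLE I. The three families of vectors. Here $|i\rangle$ is the basis vector of node $i$, and a stub is a link with only one end attached.

We will prove the following three statements.

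**(I)** *The difference $\beta_N-\frac12\log N$ has a finite limit. Every probability distribution $\Pi$ on networks, with Shannon entropy $S$, satisfies*
$$
\langle S_{VN}\rangle_\Pi\ \ge\ \frac{S}{2L}+\beta_N .\tag{6}
$$
*If the two sides differ by $o(1)$ along a sequence of ensembles, then $\limsup\langle h_M\rangle_\Pi/N\le Ce^{-M/C}$ for every $M$.*

**(II)** *There is $s_0=s_0(c)>0$ such that, for every fixed $s\ge s_0$ and all large $N$,*
$$
\log N-s=\frac{\Sigma(s)}{c}+\beta_N+\Delta,\qquad \frac{s}{C\log N}\le\Delta\le\frac{Cs}{\log N}.\tag{7}
$$

**(III)** *Fix $s\ge s_0$, draw a network uniformly from $\mathcal G_s$, and evaluate Eq. (5) on its bulk matrix. With probability tending to one, $\mu,B\in[1/C,C]$, $|D-cs|\le C$, and there is an integer $n$ such that:*

- *there are $n$ nodes of degree $(D/n+o(1))\,N/\log N$;*
- *the other nodes of degree larger than $T$ have total degree $o(N/\log N)$;*
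- *up to $o(1)$, the integer $n$ minimizes over the positive integers the function*
$$
\log n+\frac{BD}{2\mu\,n}.\tag{8}
$$

By (II) the bound (6) is asymptotically attained, and by (I) an ensemble with a limiting power-law degree distribution cannot attain it. The minimizer of Eq. (8) jumps from $n$ to $n+1$ at $BD/2\mu=n(n+1)\log(1+1/n)$. Taking $s_0$ large, we therefore have $s/C\le n\le Cs$, while every hub degree lies between $N/(C\log N)$ and $CN/\log N$.

***Energy of networks with free ends.*** We number and orient the $L$ links. A *configuration* attaches each of the $2L$ ends to a node or leaves it free. A link is *complete*, a *stub* or *loose* according to whether it has zero, one or two free ends. The complete links must form a simple graph. Sums over configurations are divided by $2^LL!$, so that sums over networks keep their values.

The incidence matrix $I$ has entries $\pm1$ at the attached ends. We set $\Lambda=II^{\mathsf T}$ and $E=\mathrm{Tr}\,\varphi(\Lambda)$, and degrees count attached ends. The *bulk* of a network is obtained by freeing all ends at nodes of degree larger than $T$. Its matrix is the bulk matrix defined above.

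Let $k=|u|^2$. The identity $\varphi(x)=x+\int_0^\infty[x/(1+t)-\log(1+x/t)]\,dt$ and the matrix determinant lemma give
$$
\log w(u;A)=k+\int_0^\infty\Big[\frac{k}{1+t}-\log\big(1+u^{\mathsf T}(t+A)^{-1}u\big)\Big]dt .\tag{9}
$$
With $y=u^{\mathsf T}Au/k$, Jensen's inequality and $A\ge0$ give $k/(t+y)\le u^{\mathsf T}(t+A)^{-1}u\le k/t$. Comparing with Eq. (9) for $1\times1$ matrices, we get
$$
\varphi(k)\le\log w(u;A)\le\varphi(k+y)-\varphi(y)\le k\log[e(k+y)].\tag{10}
$$
Hence adding a complete link or a stub raises $E$ by an amount between $0$ and $O(\ell)$. If all degrees are at most $T$, then $1\le w\le CT^2$ for the vectors of Table I.

We also have $E=\mathrm{Tr}\,\varphi(I^{\mathsf T}I)$. Let $u$ be the row of $I$ belonging to a node $i$ of degree $k$, and let $A=I^{\mathsf T}I-uu^{\mathsf T}$. Then $u^{\mathsf T}Au=\sum_{i'\neq i}\Lambda_{ii'}^2\le k$, so $y\le1$. By Eq. (10), freeing all ends at $i$ lowers the energy by an amount $\delta E$ with
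$$
\varphi(k)\le\delta E\le\varphi(k+1).\tag{11}
$$

***Cost of the free ends.*** Let $Z_H=H!\,e^H\sum_\sigma e^{E(\sigma)}$, where $\sigma$ runs over the configurations with $H$ free ends and all degrees at most $T$. We show that, for some $\nu=\nu(c)>0$ and all $H$,
$$
Z_H\le e^{CT-\nu H}Z .\tag{12}
$$

Interpret $H!$ as a choice of order on the free ends, and fix an integer $m\ge1$. Two free ends *conflict* if they belong to the same link or to stubs at the same node. Let $Z_H'$ be the part of $Z_H$ in which the last $m$ free ends have no mutual conflict.

Attach these $m$ ends to a node $v$ of degree $d\le 2c$. At least $N/2-m(T+1)\ge N/3$ choices of $v$ create no loop or double link. The new degree $k=m+d$ is at most $T$ for large $N$. By Eq. (11), the energy increases by at least $\varphi(k)-\varphi(d+1)\ge\varphi(k)-C$.

Conversely, the resulting configuration has at most $cN/m$ candidates for $v$. Each offers at most $k!$ ordered choices of the $m$ ends. Since $e^mk!/k^k\le C\sqrt m$, we find
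$$
\frac N3\,Z_H'\le C\sqrt m\;\frac{cN}{m}\,Z_{H-m},
$$
with $C$ independent of $m$.

For $m=1$ this gives $Z_H\le CZ_{H-1}$. Each free end conflicts with at most $T$ others, so averaging over the order gives $Z'_H\ge Z_H/2$ when $H>m^2T$. For a sufficiently large $m=m(c)$ we thus have $Z_H\le Z_{H-m}/e$ whenever $H>m^2T$. Iterating both inequalities and using $Z_0\le Z$ proves Eq. (12) with $\nu=1/m$.

Now put $\xi=\nu/40$ and $\delta_M=\sum_{k>M}e(k+1)e^{-\xi k}$. Note that $N\delta_{T-2}=o(a)$. Assign $h$ given ends to nodes so that every node used receives $k>M$ of them, and give each such node the weight $e^{\varphi(k+1)}$. The total weight of these assignments is
$$
h!\,[z^h]\Big(1+\sum_{k>M}\frac{(k+1)^{k+1}}{k!}z^k\Big)^N\le h!\,e^{(1+\xi)h+N\delta_M},\tag{13}
$$
as one sees by evaluating at $z=e^{-1-\xi}$. Freeing the ends at the nodes of degree larger than $M$ and using Eqs. (11)–(13), we obtain for $0\le M\le T$
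$$
\big\langle e^{\xi h_M}\big\rangle_Q\le\frac1Z\sum_hZ_h\,e^{2\xi h+N\delta_M}\le e^{CT+N\delta_M}.\tag{14}
$$

***Comparison between the Shannon and the von Neumann entropy.*** We can now prove (I). The relative entropy of $\Pi$ with respect to $Q$ is
$$
\mathrm{KL}(\Pi\|Q)=2L\big(\langle S_{VN}\rangle_\Pi-\beta_N\big)-S .
$$
Its nonnegativity is Eq. (6). The Gibbs variational inequality and Eq. (14) give $\xi\langle h_M\rangle_\Pi\le\mathrm{KL}(\Pi\|Q)+CT+N\delta_M$, which proves the assertion on $h_M$.

For the limit, let $E^{(M)}\le E$ be the energy left after freeing the ends at the nodes of degree larger than a fixed $M$. By Eq. (14), with $Q$-probability at least $1/2$ we have $h_k\le N\delta_k/\xi+a$ for all $k\le T$. On this event Eq. (11) gives
$$
E-E^{(M)}\le\sum_{M<k\le T}2k\,h_{k-1}+O(\ell h_T)\le(\epsilon_M+o(1))N,
$$
where $\epsilon_M\to0$ as $M\to\infty$. Hence
$$
\sum_Ge^{E^{(M)}}\le Z\le2e^{(\epsilon_M+o(1))N}\sum_Ge^{E^{(M)}}.\tag{15}
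$$

Polynomial approximation of $\varphi$ on $[0,2M]$ shows that $E^{(M)}/N$ is the average over roots of a bounded, locally continuous function of the rooted network. For a uniform network with $L/N\to c/2$, the empirical law of the rooted components satisfies a large deviation principle in the local weak topology, with speed $N$ and a good rate function (Theorem 1.7 of Ref. [11]). The logarithm of the number of networks is $L\log N+\frac c2(1-\log c)N+o(N)$.

Varadhan's lemma therefore shows that $N^{-1}(\log\sum_Ge^{E^{(M)}}-L\log N)$ has a finite limit for every $M$. By Eq. (15), so does $N^{-1}(\log Z-L\log N)$. This proves (I).

***Ensembles with given core.*** The number of hubs is decided by terms of order $a$ in $\log|\mathcal G_s|$. To resolve them we freeze almost all links. Let $r=\lfloor RN/\ell\rfloor$ with $R=C_1s$. The constant $C_1\ge\max(3c,1)$ will be fixed at the end, and the constants $C$ do not depend on it. The *core* $F$ of a configuration with $H\le r$ free ends is the list of its first $L-r$ complete links. The core of a network is that of its bulk.

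By Eq. (14), outside a set of $Q$-probability at most $e^{-\xi r/3}$ we have $h_M\le N\delta_M/\xi+r/2$ for all $M\le T$. Then $h_{T-2}\le r$, and
$$
\sum_{k_i\le T}k_i^2\le\sum_{M<T}h_M\le C_0N,\qquad C_0=1+\sum_M\delta_M/\xi .
$$
Thus the core exists and is *admissible*: its degrees are at most $T$, their squares sum to at most $C_0N$, and at most $r$ of them exceed $T-2$.

Fix an admissible core, with matrix $\Lambda_F$, and evaluate Table I and Eq. (5) on $\Lambda_F$. Equation (10) gives $1\le W_0,W_1,W_2\le C$, and we have $0\le E(F)\le\mathrm{Tr}\,\Lambda_F^2\le CN$. Therefore
$$
|\mu|\le C,\qquad 1/C\le B\le C,\qquad|D-cs|\le C .\tag{16}
$$
We take $s_0\ge1$ so large that $cs/2\le D\le2cs$.

Let $A$ arise from $\Lambda_F$ by adding at most $2r$ complete links and stubs, keeping all degrees at most $T$. Splitting the integral (9) at $t=1/\ell$ gives, for $|u|^2\le2$,
$$
0\le\log\frac{w(u;A)}{w(u;\Lambda_F)}\le\int_0^{1/\ell}\log\Big(1+\frac2t\Big)dt+u^{\mathsf T}Ju ,
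$$
where $J=\log(\ell^{-1}+A)-\log(\ell^{-1}+\Lambda_F)\ge0$. The determinant lemma gives $\mathrm{Tr}\,J\le2r\log(1+2\ell)$. Over each family of Table I the average of $u^{\mathsf T}Ju$ is at most $4\,\mathrm{Tr}\,J/N$, so the right-hand side has average $O(\ell^{-1}\log\ell)$.

Put $\varepsilon=\ell^{-9/10}$. Since $1\le w\le CT^2$, for each family and for $0\le p\le2$ we obtain
$$
\sum_uw(u;A)^p=(1+O(\varepsilon))\sum_uw(u;\Lambda_F)^p .\tag{17}
$$
This remains true if a fraction $O(1/\ell)$ of the terms on the left is omitted. In particular we may omit the positions forbidden by simplicity or by the degree bound, since they involve $O(N)$ occupied pairs or $O(r)$ exceptional nodes. The added objects carry energy $O(r\log T)=o(N)$. Hence $\mu,B,D$ differ by $o(1)$ between the bulk of a network and its core.

Let $Y(b,j)$ be the sum of $e^E$ over the extensions of $F$ to a list of $b$ complete links and a list of $j$ stubs, with degrees at most $T$. Stubs are recorded only by their nodes, and $L-r\le b\le L$, $0\le j\le r$. We need three consequences of Eq. (17).

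First, summing over the last object gives
$$
\frac{Y(b+1,j)}{Y(b,j)}=(1+O(\varepsilon))N^2W_0,\qquad\frac{Y(b,j+1)}{Y(b,j)}=(1+O(\varepsilon))NW_1 .\tag{18}
$$

Second, the energy is concentrated. Let $\omega_0,\omega_1=O(\log T)$ be the means of $\log w(u;\Lambda_F)$ over the first two families, with probabilities proportional to $w$. The same recursion with $p=1+\theta$ shows that, for $|\theta|\le1$ and under the weights of $Y(b,j)$,
$$
\log\big\langle e^{\theta X}\big\rangle=O(\theta^2r\log^2T+\varepsilon r),\qquad X=E-E(F)-(b-L+r)\omega_0-j\omega_1 .
$$
Call an extension *typical* if $|X|\le\lambda=N\ell^{-5/4}$. Markov's inequality with $\theta=\pm\ell^{-1/2}$ gives
$$
\mathrm{Prob}(\text{atypical})\le e^{-a\ell^{1/5}} .\tag{19}
$$

Third, color some of the stubs, giving color $\alpha$ to $K_\alpha$ specified ones. A *collision* is a pair of stubs of the same color at the same node. Then
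$$
\mathrm{Prob}(\text{no collision})=\exp\Big[-\frac{B}{2N}\sum_\alpha K_\alpha^2+o(a)\Big].\tag{20}
$$
To prove this, impose the condition one stub at a time. Consider the current stub and an earlier stub of its color, and condition on all other objects, with matrix $A$. The positions $i,i'$ of the two stubs have weight $w(|i\rangle;A)\,w(|i'\rangle;A+|i\rangle\langle i|)$, which equals $w(\sqrt2|i\rangle;A)$ when $i=i'$. The conditions already imposed exclude only $O(r)$ nodes.

By Eq. (17), the two stubs therefore collide with probability $(1+O(\varepsilon))B/N$. The earlier stubs of that color occupy distinct nodes, so these events are disjoint. If there are $y$ such stubs, the new condition holds with probability $1-(1+O(\varepsilon))By/N$. Multiplying these factors and using $r^2/N=O(a)$ gives Eq. (20).

Finally, the part of $Z_H$ with core $F$ and $q$ loose links is
$$
V(H,q)=\frac{e^HH!\;Y(b,j)}{2^{b+q}\,b!\,j!\,q!},\qquad b=L-H+q,\quad j=H-2q .
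$$
Write $V(H)=V(H,0)$. Equation (18) gives, in the range $H\le r$,
$$
\frac{V(H)}{V(H-1)}=e^{-\mu+O(\varepsilon)},\qquad V(H,q)\le V(H)\,\frac{(CH^2/N)^q}{q!}.\tag{21}
$$

***Networks with given hub degrees.*** Call a node *big* if its degree exceeds $N^{3/4}$, and *medium* if its degree lies in $(T,N^{3/4}]$. The *profile* of a network consists of its big degrees $K_1\ge K_2\ge\cdots$ and the total degree $h$ of its medium nodes. There are at most $cN^{1/4}$ big nodes, and hence $e^{o(a)}$ profiles. Put $x_\alpha=K_\alpha\ell/N$ and $H=h+\sum_\alpha K_\alpha\le r$.

We claim that the sum of $e^{E}$ over the networks with a given admissible core and a given profile is at most
$$
V(H)\exp\Big[-\frac{aB}{2}\sum_\alpha x_\alpha^2+2\xi h+o(a)\Big].\tag{22}
$$
This is clear for $H=0$. Otherwise, give color $\alpha$ to the ends freed from the $\alpha$th big node, and leave the other $h$ free ends uncolored. By Eqs. (11) and (13), the colorings and reattachments contribute a factor at most
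$$
\frac{H!}{h!\prod_\alpha K_\alpha!}\;h!\,e^{(1+\xi)h+N\delta_T}\prod_\alpha Ne^{\varphi(K_\alpha+1)}\le H!\,e^{H+\xi h+o(a)} .
$$

Simplicity imposes two further conditions. The first is that at most $q_1=\lceil c^2\sqrt N\rceil$ loose links have two colored ends, so that $q\le h+q_1$. If $q>q_1$, a union bound shows that the fraction of colorings with this property is at most $q^{q_1}(2h/H)^{q-q_1}$. For every $q$ the fraction is thus at most $[2(h+1)/H]^qe^{o(a)}$.

The second condition is that there is no collision. At most $2(h+q_1)$ colored ends lie on loose links, and discarding them lowers $\sum K_\alpha^2/N$ by $o(h)+o(a)$. Equation (20) therefore supplies a factor $\exp[-\frac12aB\sum x_\alpha^2+o(h)+o(a)]$.

By Eq. (21), the remaining sum over $q$ satisfies
$$
\sum_qV(H,q)\Big[\frac{2(h+1)}{H}\Big]^q\le V(H)\,e^{2CH(h+1)/N}=V(H)\,e^{o(h+1)} .
$$
This proves the bound (22). Using Eq. (19) in place of Eq. (20), the networks with an atypical bulk contribute at most
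$$
V(H)\exp[-a\ell^{1/5}+2\xi h+o(a)].\tag{23}
$$

Call an admissible core *good* if $\mu\ge\nu/2$. For any other admissible core, Eq. (21) gives $V(H)\le V(r)e^{\nu r/2+o(r)}$. Since $\sum_FV(r)\le Z_r$, Eqs. (12) and (22) show that these cores have total $Q$-probability at most $e^{-\nu r/3}$. For a good core we have $V(H)e^{2\xi h}\le V(0)$. Consequently
$$
Q(\text{no good core})\le2e^{-\xi r/3},\qquad Ze^{-o(a)}\le\sum_{F\text{ good}}V(0)\le Z .\tag{24}
$$

We now fix a good core and impose the constraint (3). Let $\bar E(H)=E(F)+(r-H)\omega_0+H\omega_1$, and define $H_*$ by $\bar E(H_*)+H_*\log(N/\ell)=E_s$. Then $H_*=(D+o(1))N/\ell$, and
$$
V_*:=V(\lfloor H_*\rfloor)=V(0)\,e^{-(\mu D+o(1))N/\ell}.\tag{25}
$$
With $\ell'=\log(N/\ell)+\omega_1-\omega_0\sim\ell$, we have the identity
$$
\bar E(H)+\sum_\alpha\varphi(K_\alpha)-E_s=\ell'(H-H_*)-h\log\frac N\ell+\ell a\sum_\alpha\varphi(x_\alpha).\tag{26}
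$$

A typical bulk has energy at most $\bar E(H)+\lambda+O(q\log T)$, where $\lambda=o(\ell a)$ and $q\le h+q_1$. By Eq. (11), the big nodes add at most $\sum\varphi(K_\alpha)+O(N^{1/4}\ell)$ and the medium nodes at most $(\frac34+o(1))h\ell$. Membership in $\mathcal G_s$ therefore requires
$$
H-H_*\ \ge\ \frac h5-\frac{\ell}{\ell'}\,a\sum_\alpha\varphi(x_\alpha)-o(a).\tag{27}
$$
Insert this in Eq. (22), using Eq. (21) and $\mu/5\ge4\xi$. The networks of $\mathcal G_s$ with this core, this profile and a typical bulk have total weight at most
$$
V_*\exp\Big\{a\Big[(\mu+o(1))\sum_\alpha\varphi(x_\alpha)-\frac B2\sum_\alpha x_\alpha^2\Big]-\xi h+o(a)\Big\}.\tag{28}
$$

Every bulk with core $F$ has energy at most $\bar E(H)+O(r\log T)$. So for an atypical bulk Eq. (27) still holds with $O(a\log T)$ in place of $o(a)$. Since $\sum\varphi(x_\alpha)\le R\log R$, Eq. (23) bounds the weight of these networks by
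$$
V_*\exp[-a\ell^{1/5}+O(a\log T)].\tag{29}
$$

***The optimal hub degrees.*** Equation (28) leads us to maximize
$$
\Phi(x)=\mu\sum_\alpha x_\alpha\log x_\alpha-\frac B2\sum_\alpha x_\alpha^2\tag{30}
$$
over nonincreasing nonnegative sequences with sum $D$. The first term favors few hubs, which reach the required energy with fewer links. The second favors many hubs, which avoid double links more easily.

If $\sum x_\alpha\le R$, then $x_\alpha\le R/\alpha$. For $\alpha_0>R$ this gives
$$
\sum_{\alpha>\alpha_0}\varphi(x_\alpha)\le-\log(\alpha_0/R)\sum_{\alpha>\alpha_0}x_\alpha .
$$
A lower bound on $\Phi$ thus makes the tails of $x$ uniformly small, which gives compactness in the norm $\sum|x_\alpha|$. The terms with $\alpha>R$ are nonpositive, so $\Phi$ is upper semicontinuous, jointly in $x,\mu,B$. In particular the maximum $\Phi_*$ is attained.

Suppose that a maximizer had two different positive parts $y$ and $z$. Moving mass between them, the first- and second-order conditions give
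$$
\frac{\log y-\log z}{y-z}=\frac B\mu\ \ge\ \frac12\Big(\frac1y+\frac1z\Big).
$$
The left-hand side is the mean of $1/t$ between $z$ and $y$, so this contradicts the strict convexity of $1/t$. All positive parts are therefore equal, and
$$
\Phi_*=\max_{n\ge1}\Big[\mu D\log\frac Dn-\frac{BD^2}{2n}\Big].\tag{31}
$$
The optimal $n$ are the minimizers of Eq. (8).

For good cores, $(\mu,B,D)$ lies in a fixed compact subset of $(0,\infty)^3$, on which $\Phi_*$ is continuous. Passing to convergent subsequences, we obtain a stability property. If $\sum x_\alpha=D+o(1)$, then $\Phi(x)\le\Phi_*+o(1)$. If also $\Phi(x)\ge\Phi_*-o(1)$, then $x$ is within $o(1)$ of $n$ equal parts $D/n$, where $n$ minimizes Eq. (8) up to $o(1)$.

***Gibbs entropy of the ensemble.*** It remains to prove the matching lower bound
$$
\sum_{G\in\mathcal G_s}e^{E(G)}\ \ge\ \sum_{F\text{ good}}V_*\,e^{a[\Phi_*-o(1)]}.\tag{32}
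$$

For each good core choose an optimal $n=O(1)$. Let $H=nK$ be the least multiple of $n$ with $\bar E(H)+n\varphi(K)\ge E_s+\lambda$. Equation (26), with $h=0$, gives first $H-H_*=O(a)$ and then
$$
H-H_*=-aD\log(D/n)+o(a).
$$
In particular $H\le r$. Consider the typical colored configurations $\sigma$ with core $F$, no loose links, $K$ stubs of each of $n$ colors and no collision. By Stirling's formula and Eqs. (19)–(21),
$$
\sum_\sigma e^{E(\sigma)+n\varphi(K)}\ge V(H)\,e^{-BnK^2/2N-o(a)}=V_*\,e^{a[\Phi_*-o(1)]}.
$$

For each $\sigma$, the excess $E(\sigma)+n\varphi(K)-E_s$ lies in $[0,3\lambda]$. We remove it by splitting one color. As $K'$ runs from $0$ to $K/2$, the function $g(K')=\varphi(K)-\varphi(K-K')-\varphi(K')$ increases from $0$ to about $K\log2\gg\lambda$, in steps $O(\ell)$. Choose $K'$ so that $g(K')$ matches the excess to within $O(\ell)$, and give color $n+1$ to $K'$ stubs of color $1$. There are $\binom K{K'}\ge e^{g(K')}/(K+1)$ ways to do so, which compensates the lost weight up to a polynomial factor.

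Now remove the at most $(n+1)T$ links touching the nodes $1,\dots,n+1$. Attach every remaining free end of color $\alpha$ to node $\alpha$, and put the removed links on vacant pairs by any fixed rule. The result is a simple network. By Eqs. (10) and (11) its energy is $E_s+O(T\ell)$, so it belongs to $\mathcal G_s$.

The colored configuration, including its core, can be recovered from this numbered and oriented network, the value of $n$, and the labels and former states of the removed links. Each network thus arises at most $N^{O(T)}=e^{o(a)}$ times. This proves Eq. (32).

For good cores $s/C\le\mu D\le Cs$. Equations (24), (25) and (32) then give $Q(\mathcal G_s)\ge e^{-CsN/\ell}$, with $C$ independent of $C_1$. We now fix $C_1$ so that $\xi C_1/3>2C$. By Eq. (24), the networks without a good core carry a fraction at most $e^{-sN/(C\ell)}$ of the weight of $\mathcal G_s$.

Next consider a good core. The atypical bulks are negligible by Eq. (29). So are all profiles whose weight in $\mathcal G_s$ is below $V_*e^{a(\Phi_*-1)}$, since there are only $e^{o(a)}$ profiles.

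For any other profile, Eq. (28) forces $h=O(a)$ and $\sum\varphi(x_\alpha)=O(1)$. Equation (27) then gives $H-H_*\ge-O(a)$, while Eqs. (21) and (22) give $H-H_*\le O(a)$. Hence $\sum x_\alpha=D+o(1)$, and the weight of the profile is at most $V_*e^{a[\Phi(x)+o(1)]}$.

By the stability property, Eq. (32) is therefore an equality up to a factor $e^{o(a)}$. With Eqs. (24) and (25) this yields
$$
e^{-CsN/\ell}\le Q(\mathcal G_s)\le e^{-sN/(C\ell)} .
$$
Since $\log|\mathcal G_s|=\log Z-E_s+\log Q(\mathcal G_s)+O(\sqrt N)$, dividing by $2L$ proves (II).

The stability property also shows that the profiles violating (III) by a fixed tolerance carry a fraction at most $e^{-\delta a}$ of the weight, for some $\delta>0$. On $\mathcal G_s$, the uniform measure and the conditioned measure $Q$ differ by factors $e^{O(\sqrt N)}=e^{o(a)}$. Together with Eq. (16) and the agreement of $\mu,B,D$ between core and bulk, this proves (III).

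***Conclusions.*** For sparse networks with a fixed number of links, a linear relation of the kind observed in Ref. [2] holds as a sharp bound, with slope equal to the inverse average degree. The ensemble with $S_{VN}=\log N-s$ attains the bound in the thermodynamic limit for every fixed $s\ge s_0(c)$. Its networks are not scale-free, and lowering the von Neumann entropy adds hubs while their degrees stay of order $N/\log N$. We have not determined the smallest possible $s_0$, nor shown that the bulk statistics $\mu,B,D$ have deterministic limits. Our results also make no claim about the slopes fitted at $N=1000$ in Ref. [2], which concern different ensembles.

---

[1] S. L. Braunstein, S. Ghosh and S. Severini, Ann. Comb. **10**, 291 (2006); F. Passerini and S. Severini, arXiv:0812.2597 (2008).

[2] K. Anand and G. Bianconi, Phys. Rev. E **80**, 045102(R) (2009).

[3] K. Anand, G. Bianconi and S. Severini, Phys. Rev. E **83**, 036109 (2011).

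[4] X. Liu, L. Fu and X. Wang, *Bridging the gap between von Neumann graph entropy and structural information*, in Proceedings of the Web Conference (2021).

[5] J. Szavits-Nossan, M. R. Evans and S. N. Majumdar, Phys. Rev. Lett. **112**, 020602 (2014).

[6] K. Anand, D. Krioukov and G. Bianconi, arXiv:1403.5884 (2014); A. Annibale and O. T. Courtney, arXiv:1504.06458 (2015).

[7] B. Arenaza, S. Risau-Gusman, I. Samengo and D. G. Hernández, arXiv:2605.08967 (2026).

[8] C. Kerriou and P. Mörters, *The fewest-big-jumps principle and an application to random graphs*, preprint (2022); C. Stegehuis and B. Zwart, *Scale-free graphs with many edges*, Electron. Commun. Probab. **28** (2023).

[9] I. Derényi, I. Farkas, G. Palla and T. Vicsek, arXiv:cond-mat/0306170 (2003); G. Palla, I. Derényi, I. Farkas and T. Vicsek, Phys. Rev. E **69**, 046117 (2004).

[10] B. D. McKay, Ars Combin. **19A**, 15 (1985).

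[11] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015); arXiv:1308.5725.
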